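# Last-iterate rates for the alternated inertial three-operator splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternated inertial three-operator splitting algorithm for a solvable inclusion $0\in(A+B+C)(u)$, where $A$ and $B$ are maximally monotone and $C$ is cocoercive. Matsushita proved that the resolvent outputs converge strongly if $A$ or $B$ is uniformly monotone. Under the same conditions on the parameters, we obtain a rate for every iterate and every modulus of uniform monotonicity when $A+C$ and $B$ are angle-bounded, for instance when the three operators are subdifferentials. For a modulus $\mu t^p$ with $p\ge2$, the $p$-th power of the error is $O(1/k)$, whereas the known estimate is $o(1/\sqrt k)$. In this case we also determine the worst-case orders of the residual and of the error in $C$. Examples show that the three exponents are optimal for this algorithm and that angle-boundedness of $B$ cannot be dropped. Without angle-boundedness, we improve $o(1/\sqrt k)$ by a power of $k$ in every finite dimension.

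2020 *Mathematics Subject Classification.* 47H05, 47J25, 90C25.

*Key words and phrases.* three-operator splitting algorithm, alternated inertia, last iterate, uniformly monotone operator, angle-bounded operator, primal-dual splitting algorithm.

## 1. Introduction

We consider the inclusion $0\in(A+B+C)(u)$ in a real Hilbert space, with $A,B$ maximally monotone and $C$ cocoercive. The algorithm of Davis and Yin [11] solves it using the resolvents of $A$ and $B$ and one evaluation of $C$ per iteration. Its stepsize range was enlarged in [1, 8]. Matsushita [14] combined it with the alternated inertia of [15, 12]. His main result [14, Theorem 3.5] shows that the two resolvent outputs $u_k,v_k$ converge weakly to a solution $\bar x$ and that $C(u_k)\to C(\bar x)$ strongly. If $A$ or $B$ is uniformly monotone, $u_k$ and $v_k$ also converge strongly. No rate is given there.

For the algorithm without inertia, the general estimates are those of Davis and Yin [9, 10, 11]. The residual satisfies $\|u_k-v_k\|=o(1/\sqrt k)$. Under strong convexity, the squared error is $o(1/k)$ for the best of the first $k$ iterates, but the bound for the $k$-th iterate is only $o(1/\sqrt k)$. Whether the better order holds for the whole sequence is left open in [10].

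Faster last-iterate estimates are available under other conditions. For Douglas–Rachford splitting with a smooth term, objective errors of order $1/k$ are proved in [10] and [13, Theorem 5] for a restricted stepsize. Linear rates hold under strong monotonicity combined with Lipschitz continuity. The accelerated method in [11] changes the stepsize using a known constant of strong monotonicity.

The aim of this paper is to find the true speed of convergence in [14, Theorem 3.5], keeping the algorithm and its full parameter range. Suppose that $A+C$ and $B$ are angle-bounded and that one of them is uniformly monotone. Theorem 3.5 below gives rates for every modulus. For the modulus $\mu t^p$ with $p\ge2$, they compare as follows with what the arguments of [10, 11] give.

| Quantity | Known estimate | Theorem 3.5 |
|---|---|---|
| $\Vert u_k-\bar x\Vert^p$ | $o(k^{-1/2})$ | $O(k^{-1})$ |
| $\Vert u_k-v_k\Vert$ | $o(k^{-1/2})$ | $O(k^{-\nu_1(p)})$ |
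| $\Vert C(u_k)-C(\bar x)\Vert^2$ | $o(k^{-1/2})$ | $O(k^{-\nu_2(p)})$ |

Here
$$
\nu_1(p)=\begin{cases}1&(2\le p\le4),\\ \frac12+\frac1{p-2}&(p>4),\end{cases}
\qquad
\nu_2(p)=\begin{cases}1&(2\le p\le6),\\ \frac12+\frac2{p-2}&(p>6).\end{cases}
$$

None of the three exponents can be improved, even for subdifferentials. Thus, for angle-bounded operators, every iterate attains the exponent previously known for the best iterate. For general maximally monotone operators this is false, and $o(1/\sqrt k)$ is sharp in infinite dimension. In dimension $d$, however, we improve the first and third known estimates to $O(k^{-1/2-1/(2d+2)})$ without angle-boundedness. To our knowledge, these results are new in this generality even without inertia.

The main tool is an estimate that controls the oscillation of the governing sequence by the oscillation of the resolvent outputs. Its model is the $1/t$ smoothing effect for subdifferential flows [5], which is also known for angle-bounded operators; see [3] for this class. The passage between scales resembles Marchaud's inequality in approximation theory.

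Section 2 contains definitions and two algebraic lemmas. Section 3 states and proves the rates. Section 4 applies them to primal-dual splitting and convex minimization. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $\mathbb N=\{1,2,\dots\}$. We write $J_T=(I+T)^{-1}$, and $N_V$ is the normal cone operator of a closed subspace $V$. We refer to [4] for standard facts.

Let $T\colon\mathcal H\rightrightarrows\mathcal H$ be monotone, and let $(x,x^*),(y,y^*),(z,z^*)$ range over its graph. The operator $T$ is said to be

(i) *$\beta$-cocoercive* if $\langle x^*-y^*,x-y\rangle\ge\beta\|x^*-y^*\|^2$;

(ii) *uniformly monotone* with modulus $\phi$ if $\phi\colon[0,\infty)\to[0,\infty]$ is nondecreasing, vanishes only at $0$, and $\langle x^*-y^*,x-y\rangle\ge\phi(\|x-y\|)$;

(iii) *$\sigma$-angle-bounded* [6, 3] if $\langle x^*-z^*,z-y\rangle\le\sigma\langle x^*-y^*,x-y\rangle$.

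Subdifferentials of convex functions are $1$-angle-bounded, by cyclic monotonicity. Sums of angle-bounded operators are angle-bounded. A $\beta$-cocoercive $C$ satisfies
$$
\langle Cx-Cz,z-y\rangle\le-\beta\|Cx-Cz\|^2+\|Cx-Cz\|\,\|x-y\|\le\frac{\|x-y\|^2}{4\beta}.
$$
Hence $A+C$ is angle-bounded for every cocoercive $C$ whenever $A$ is angle-bounded and strongly monotone.

We call $\omega\colon[0,\infty)\to[0,\infty)$ a *gauge* for a modulus $\phi$ if it is concave and nondecreasing, and
$$
\omega(s)\ge\sqrt s\quad(s\ge0),\qquad \omega(\phi(t))\ge\min\{t,1\}\quad\text{whenever }\phi(t)<\infty .
$$
A gauge satisfies $\omega(cs)\le c\,\omega(s)$ for $c\ge1$. If $\phi$ is convex and finite, then $\phi^{-1}(s)+\sqrt s$ is a gauge. Every modulus has a gauge that tends to $0$ at $0$, for example
$$
\sqrt s+\inf_{\varepsilon>0}\Big(\varepsilon+\frac{s}{\min\{1,\phi(\varepsilon)\}}\Big).
$$

For two sequences $\xi,\zeta$ in $\mathcal H$, put
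$$
\Omega_{ijl}(\xi,\zeta)=\langle\xi_i,\zeta_j-\zeta_l\rangle+\langle\xi_j,\zeta_l-\zeta_i\rangle+\langle\xi_l,\zeta_i-\zeta_j\rangle .
$$
This form is bilinear. It changes sign when $\xi$ and $\zeta$ are exchanged, and also when two indices are exchanged.

**Lemma 2.1.** *Let $T$ be $\sigma$-angle-bounded, let $\xi_i\in T(\zeta_i)$, and put $q_{ij}=\langle\xi_i-\xi_j,\zeta_i-\zeta_j\rangle$. Then*
$$
|\Omega_{ijl}(\xi,\zeta)|\le(2\sigma+1)(q_{ij}+q_{jl}+q_{il}).
$$

*Proof.* Expansion gives $\Omega_{ijl}=2\langle\xi_i-\xi_j,\zeta_j-\zeta_l\rangle+q_{ij}+q_{jl}-q_{il}$. This is at most $2\sigma q_{il}+q_{ij}+q_{jl}$. Exchanging two indices gives the bound for $-\Omega_{ijl}$. □

For a set $\mathcal I$ of $m$ consecutive integers, let $\mathcal T(\xi,\zeta)$ be the sum of $\Omega_{ijl}(\xi,\zeta)$ over all $i<j<l$ in $\mathcal I$.

**Lemma 2.2.** *Let $\bar\zeta$ be the mean of $\zeta$ over $\mathcal I$. Then*
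$$
\mathcal T(\xi,\zeta)=\sum_{j\in\mathcal I}\langle P_j,\zeta_j-\bar\zeta\rangle,
\qquad P_j=\sum_{i\in\mathcal I}\big(m\operatorname{sgn}(j-i)-2(j-i)\big)\xi_i ,
\tag{2.1}
$$
*and*
$$
|\mathcal T(\xi,\zeta)|\le5\max_{t\in\mathcal I}\Big\|\sum_{i\in\mathcal I,\ i\le t}\xi_i\Big\|\sum_{i,j\in\mathcal I}\|\zeta_i-\zeta_j\|.
\tag{2.2}
$$

*Proof.* Let $i<j$. The term $\langle\xi_i,\zeta_j\rangle$ has sign $+$ when the third index lies outside $[i,j]$, and sign $-$ when it lies between $i$ and $j$. Its coefficient is therefore $m-2(j-i)$, and that of $\langle\xi_j,\zeta_i\rangle$ is the opposite. Adding a constant to $\zeta$ does not change $\Omega$, so (2.1) follows.

The coefficients in $P_j$ are bounded by $m$ and have total variation at most $4m$ in $i$. Summation by parts bounds $\|P_j\|$ by $5m$ times the maximum in (2.2). Finally, $m\sum_j\|\zeta_j-\bar\zeta\|\le\sum_{i,j}\|\zeta_i-\zeta_j\|$. □

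## 3. Alternated inertial three-operator splitting algorithm and convergence rates

**Problem 3.1.** Let $A,B\colon\mathcal H\rightrightarrows\mathcal H$ be maximally monotone and let $C\colon\mathcal H\to\mathcal H$ be $\beta$-cocoercive. Find $u$ such that $0\in(A+B+C)(u)$.

**Algorithm 3.2** ([14]). Given $z_0,z_1\in\mathcal H$, compute for $k\ge1$
$$
\begin{cases}
w_k=z_k\ \ (k\text{ even}),\qquad w_k=z_k+\alpha(z_k-z_{k-1})\ \ (k\text{ odd}),\\
u_k=J_{\gamma A}(w_k),\\
v_k=J_{\gamma B}(2u_k-w_k-\gamma C(u_k)),\\
z_{k+1}=w_k+\lambda(v_k-u_k).
\end{cases}
$$

### 3.1. Convergence analysis

**Assumption 3.3.** Problem 3.1 has a solution $\bar x$, and
$$
0<\gamma<4\beta,\qquad\lambda>0,\qquad\alpha\ge0,\qquad\bar\theta:=\lambda(1+\alpha)<2-\frac{\gamma}{2\beta}.
$$

Fix $\bar a\in A(\bar x)$ with $-\bar a-C(\bar x)\in B(\bar x)$. Put $\bar w=\bar x+\gamma\bar a$, and let $D>0$ satisfy $\|w_1-\bar w\|\le D$.

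**Remark 3.4.** Assumption 3.3 is equivalent to the hypotheses of [14, Theorem 3.5]. The algorithm can be written as
$$
w_{k+1}=w_k-\theta_k(u_k-v_k),\qquad\theta_k=\bar\theta\ \ (k\text{ even}),\qquad\theta_k=\lambda\ \ (k\text{ odd}).
\tag{3.1}
$$
This link between alternated inertia and alternated relaxation is pointed out in [12, Section 3.3].

**Theorem 3.5.** *Suppose that Assumption 3.3 holds and that $A+C$ and $B$ are $\sigma$-angle-bounded. Then the following hold for all $k\in\mathbb N$.*

(i) *If $A+C$ or $B$ is uniformly monotone with modulus $\phi$, and $\omega$ is a gauge for $\phi$, then*
$$
\|u_k-\bar x\|+\|v_k-\bar x\|\le K\omega(1/k),\qquad\|u_k-v_k\|\le\frac{K\omega(1/k)}{\sqrt k},
$$
$$
\|C(u_k)-C(\bar x)\|^2\le K\Big(\frac{\omega(1/k)^2}{\sqrt k}+\frac1k\Big).
$$

(ii) *If $A+C$ or $B$ is uniformly monotone with modulus $\mu t^p$, where $\mu>0$ and $p\ge2$, then*
$$
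\|u_k-\bar x\|^p+\|v_k-\bar x\|^p\le\frac Kk,\qquad\|u_k-v_k\|\le\frac K{k^{\nu_1(p)}},\qquad\|C(u_k)-C(\bar x)\|^2\le\frac K{k^{\nu_2(p)}}.
$$

(iii) *The last two bounds in* (ii) *also hold if, instead, $A^{-1}$ or $B^{-1}$ is uniformly monotone with modulus $\mu t^p$.*

*The constant $K$ depends only on $\beta,\gamma,\lambda,\alpha,\sigma,D$ and, in* (ii) *and* (iii)*, on $\mu,p$.*

Note that $A+C$ is uniformly monotone if $A$ or $C$ is. The next result does not require angle-boundedness.

**Theorem 3.6.** *Suppose that Assumption 3.3 holds and that $\dim\mathcal H=d<\infty$. Then, for all $k\in\mathbb N$,*
$$
\|C(u_k)-C(\bar x)\|^2\le Kk^{-\frac12-\frac1{2d+2}}.
$$
*The same bound holds for $\phi(\|u_k-\bar x\|/2)$ if $A+C$ is uniformly monotone with modulus $\phi$, and for $\phi(\|v_k-\bar x\|/2)$ if $B$ is. The constant $K$ depends only on $\beta,\gamma,\lambda,\alpha,D$.*

### 3.2. Basic estimates

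Replacing $(A,B,C,\beta)$ by $(\gamma A,\gamma B,\gamma C,\beta/\gamma)$, we assume that $\gamma=1$. This changes moduli and gauges only by constant factors. The letter $K$ denotes constants with the dependence stated above, and it may change from line to line. Put
$$
r_k=u_k-v_k,\quad\rho_k=\|r_k\|,\quad a_k=w_k-u_k,\quad c_k=C(u_k),\quad b_k=r_k-a_k-c_k .
$$
Then $a_k\in A(u_k)$ and $b_k\in B(v_k)$. We use the index $*$ for the same quantities computed at $w_*=\bar w$. Thus $u_*=v_*=\bar x$ and $r_*=0$, and we set $*+1=*$. For $i,j\in\mathbb N\cup\{*\}$, define
$$
G_{ij}=\|r_i-r_j\|^2+\langle a_i-a_j,u_i-u_j\rangle+\langle b_i-b_j,v_i-v_j\rangle+\langle c_i-c_j,u_i-u_j\rangle .
$$
Each term is nonnegative, and $G_{ij}\ge\beta\|c_i-c_j\|^2$. The following estimates are of a standard kind; compare [1, 11].

**Lemma 3.7.** *There is $\kappa>0$, depending only on $\beta$ and $\bar\theta$, such that*
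$$
\kappa G_{ij}\le2\langle r_i-r_j,w_i-w_j\rangle-\bar\theta\|r_i-r_j\|^2 .
\tag{3.2}
$$
*If $i-j$ is even or $j=*$, then*
$$
\lambda\kappa G_{ij}\le\|w_i-w_j\|^2-\|w_{i+1}-w_{j+1}\|^2 .
\tag{3.3}
$$
*Moreover,*
$$
\kappa\|r_{k+1}-r_k\|^2\le2(\rho_k^2-\rho_{k+1}^2),
\tag{3.4}
$$
$$
\|w_k-\bar w\|\le D,\qquad\sum_kG_{k*}\le K,\qquad\rho_k\le K/\sqrt k,\qquad G_{ij}\le K.
\tag{3.5}
$$

*Proof.* Write $\delta$ for the difference between the indices $i$ and $j$. From $w=u+a$ and $r=u-v=a+b+c$ we obtain
$$
\langle\delta r,\delta w\rangle=G_{ij}-\langle\delta c,\delta r\rangle .
$$
By Assumption 3.3, there is $\kappa\in(0,2)$ with $\kappa+1/((2-\kappa)\beta)\le2-\bar\theta$. Cocoercivity gives
$$
2\langle\delta c,\delta r\rangle\le(2-\kappa)\langle\delta c,\delta u\rangle+\frac{\|\delta r\|^2}{(2-\kappa)\beta},
$$
and (3.2) follows. Expanding the square in (3.1) gives (3.3).

Taking $(i,j)=(k+1,k)$ in (3.2) gives $\kappa G_{k+1,k}\le\theta_k(\rho_k^2-\rho_{k+1}^2)$, which proves (3.4). In particular, $\rho_k$ is nonincreasing. The first three bounds in (3.5) now follow from (3.3) with $j=*$, and the last one follows from (3.2). □

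Since $\rho_k^2$ is summable and nonincreasing, $\rho_k=o(1/\sqrt k)$. Then (3.2) gives $G_{k*}=o(1/\sqrt k)$. These are the known estimates in the table of Section 1.

### 3.3. The oscillation estimate

Put $W_j=w_{2j}$ and
$$
g_j=W_j-W_{j+1}=\bar\theta r_{2j}+\lambda r_{2j+1},\qquad\psi_{ij}=\|W_i-W_j\|^2,\qquad E_{ij}=\psi_{ij}-\psi_{i+1,j+1}.
$$
By (3.3), $E_{ij}\ge0$ and
$$
G_{2i,2j}+G_{2i+1,2j+1}+\|g_i-g_j\|^2\le KE_{ij}.
\tag{3.6}
$$
Define the oscillation
$$
M(n,l)=\max_{1\le i\le l}\|W_{n+i}-W_n\| .
$$
It is nonincreasing in $n$ and at most $2D$. It also satisfies
$$
M(n,m)\le\frac{2m}lM(n,l)\quad(m\ge l),\qquad M(n,l)^2\le\frac6l\sum_{i=1}^l\psi_{n,n+i}.
\tag{3.7}
$$
The first inequality is the triangle inequality. For the second, fix $j\le l$ and sum $\psi_{n,n+j}\le2\psi_{n,n+i}+2\psi_{n,n+|j-i|}$ over $1\le i\le l$.

Let $x_k=u_k-a_k-c_k$. We use one of the two choices
$$
y_k=2u_k-c_k\quad(\text{so }w_k=y_k-x_k),\qquad\text{or}\qquad y_k=2a_k+c_k\quad(\text{so }w_k=y_k+x_k).
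\tag{3.8}
$$
For $\iota\in\{0,1\}$, put $r^\iota_j=r_{2j+\iota}$ and $x^\iota_j=x_{2j+\iota}$. Also put $y^0_j=y_{2j}$ and $y^1_j=y_{2j+1}+\bar\theta r_{2j}$. Then $W=y^\iota\mp x^\iota$ for both values of $\iota$. On the window $\mathcal I=\{s,\dots,s+m-1\}$, define
$$
Y(s,m)=\frac1{m^2}\sum_{i,j\in\mathcal I}\big(\|y^0_i-y^0_j\|+\|y^1_i-y^1_j\|\big).
$$

**Lemma 3.8.** *Suppose that $A+C$ and $B$ are $\sigma$-angle-bounded. Let $n,l\in\mathbb N$ and $\eta\ge0$ satisfy*
$$
\frac1n\sum_{s=n}^{3n}Y(s,m)\le\eta\,(m/l)^{2/3}\qquad(l\le m\le n).
\tag{3.9}
$$
*Then $M(4n,l)\le K(\eta+l/n)$.*

*Proof.* For the window $\mathcal I$, let $V(s,m)=\sum_{i<j}\psi_{ij}$, and put
$$
\mathcal E=\sum_{i<j}E_{ij}=V(s,m)-V(s+1,m),
$$
$$
S=\sum_{i=1}^m\psi_{s,s+i}=V(s,m+1)-V(s+1,m),\qquad\Delta=\sum_{i\in\mathcal I}\|r^1_i-r^0_i\| .
$$
We estimate $\mathcal T(g,W)$ in two ways and then sum over windows.

*Step 1: an upper bound.* By bilinearity and antisymmetry,
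$$
\Omega(a+c,u)+\Omega(b,v)=\Omega(a+c,r)+\Omega(r,v)=\Omega(r,x).
$$
Lemma 2.1 and (3.6) therefore bound $|\Omega_{ijt}(r^\iota,x^\iota)|$ by $K(E_{ij}+E_{jt}+E_{it})$. Each pair of indices lies in fewer than $m$ triples, so $|\mathcal T(r^\iota,x^\iota)|\le Km\mathcal E$.

Next,
$$
(\bar\theta+\lambda)r^0=g-\lambda(r^1-r^0),\qquad(\bar\theta+\lambda)r^1=g+\bar\theta(r^1-r^0).
$$
The sums of $g$ telescope. Hence the partial sums of $r^\iota$ in $\mathcal I$ have norm at most $K(M(s,m)+\Delta)$, which is at most $K(\sqrt{S/m}+\Delta)$ by (3.7). Since $g=\bar\theta r^0+\lambda r^1$ and $W=y^\iota\mp x^\iota$, (2.2) gives
$$
|\mathcal T(g,W)|\le Km\mathcal E+Km^2Y\big(\sqrt{S/m}+\Delta\big).
\tag{3.10}
$$

*Step 2: a lower bound.* In this step, shift the indices so that $s=0$. For $\xi=g$, formula (2.1) gives
$$
P_j=-m(W_j+W_{j+1})+2j(W_m-W_0)+\text{const}.
$$
Thus $-\mathcal T(g,W)=T_1-T_2$, where
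$$
T_1=m\sum_j\langle W_j+W_{j+1},W_j-\bar W\rangle,\qquad T_2=2\sum_jj\,\langle W_m-W_0,W_j-\bar W\rangle .
$$
Writing $T_1$ as a sum over pairs and using (3.6), we get
$$
T_1=\sum_{i<j}\Big(\psi_{ij}+\frac{\psi_{ij}+\psi_{i+1,j+1}-\|g_i-g_j\|^2}2\Big)\ge2V-K\mathcal E .
$$
Also,
$$
T_2=\sum_{j=0}^{m-1}\Big(j-\frac{m-1}2\Big)(\psi_{0j}-\psi_{jm}).
$$
The differences $\psi_{0,m-j}-\psi_{jm}=\sum_{i=0}^{j-1}E_{i,i+m-j}$ are nonnegative, and their sum over $j$ is $\mathcal E$. Consequently,
$$
T_2\le\sum_{i=1}^m(2i-m)\psi_{0i}+\frac m2\mathcal E\le mS-2V+\frac m2\mathcal E .
$$
The last step uses $V\le\sum_{i=1}^m(m-i)\psi_{0i}$. Combining these bounds with (3.10) yields
$$
4V(s,m)\le mS+Km\mathcal E+Km^2Y\big(\sqrt{S/m}+\Delta\big).
\tag{3.11}
$$

*Step 3: a linear inequality.* Let $F=\sqrt V$ and $Z=Y+\sqrt{Y\Delta}$. We claim that there is an integer $1\le\Lambda\le K$ such that
$$
\frac{m+3}{m+1}F(s+1,m)\le F(s,m+1)+\Lambda\big(F(s,m)-F(s+1,m)\big)+\Lambda Z(s,m).
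\tag{3.12}
$$
Put $F_0=F(s+1,m)$, $F_1=F(s,m)$ and $F_2=F(s,m+1)$, so that $F_0\le F_1\le F_2$. Let $X=\frac{m+3}{m+1}F_0-F_2$. We may assume that $X>0$. Since $\big(\frac{m+3}{m+1}\big)^2\le1+\frac4m$, we then have
$$
F_2\le2F_0,\qquad S\le\frac4mF_0^2,\qquad X\le\frac2mF_0,\qquad\mathcal E\le3F_0(F_1-F_0).
$$
By (3.11),
$$
2F_0X\le\frac4mF_0^2-S\le KF_0(F_1-F_0)+KF_0Y+KmY\Delta .
$$
Hence $X\le K(F_1-F_0)+KY+KY\Delta/X$. Solving this quadratic inequality proves (3.12).

*Step 4: summation.* Let $H=\lfloor n/(\Lambda+1)\rfloor$. If $2l>H$, the lemma follows from $M\le2D$. Assume that $2l\le H$. For $m\le H$, put
$$
s_m=2n-(\Lambda+1)m\ge n,\qquad\Phi_m=\sum_{s=s_m}^{3n}F(s,m).
$$
For $m<H$, sum (3.12) over $s_m-1\le s\le3n-1$. The differences telescope, and their contribution is at most
$$
\Lambda F(s_m-1,m)\le\sum_{s=s_{m+1}}^{s_m-2}F(s,m+1).
$$
It follows that
$$
\frac{\Phi_m}{(m+1)(m+2)}\le\frac{\Phi_{m+1}}{(m+2)(m+3)}+\frac\Lambda{m^2}\sum_{s=n}^{3n}Z(s,m).
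\tag{3.13}
$$

At the largest scale, $\Phi_H\le KnH\le KH^2$. At the scale $2l$, monotonicity in $s$ and (3.7) give
$$
\Phi_{2l}\ge nF(3n,2l)\ge n\Big(l\sum_{i=1}^l\psi_{4n,4n+i}\Big)^{1/2}\ge\frac{nl}{\sqrt6}M(4n,l).
$$
By (3.4), (3.5) and the Cauchy–Schwarz inequality,
$$
\sum_{s=n}^{3n}\Delta(s,m)\le m\sum_{i=n}^{4n}\|r_{2i+1}-r_{2i}\|\le Km\sqrt n\,\rho_{2n}\le Km .
$$
Together with (3.9), this gives
$$
\frac1n\sum_{s=n}^{3n}Z(s,m)\le\eta(m/l)^{2/3}+K\sqrt{\eta l/n}\,(m/l)^{5/6}\le K(\eta+l/n)(m/l)^{5/6}.
$$
Now sum (3.13) over $2l\le m<H$. We obtain
$$
M(4n,l)\le K\frac ln+K\Big(\eta+\frac ln\Big)\,l\sum_{m\ge2l}\frac{(m/l)^{5/6}}{m^2}\le K\Big(\eta+\frac ln\Big).\qquad□
$$

**Lemma 3.9.** *Let $\varepsilon_n>0$ be nonincreasing with $\varepsilon_n\le2\varepsilon_{2n}$. Suppose that $M(n,l)\le K(\varepsilon_n+l/n)$ for all $n,l$. Then*
$$
\rho_k\le K\Big(\frac{\varepsilon_k}{\sqrt k}+\frac1k\Big),\qquad\|c_k-c_*\|^2\le K\Big(\frac{\varepsilon_k^2}{\sqrt k}+\frac1k\Big).
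$$

*Proof.* Since $\sum_{j=n}^{2n-1}(\rho_{2j}^2-\rho_{2j+2l}^2)\le l\rho_{2n}^2$, some $j\in[n,2n)$ satisfies $\rho_{2j}^2-\rho_{2j+2l}^2\le l\rho_{2n}^2/n$. For this $j$, (3.4) and the Cauchy–Schwarz inequality give
$$
\|r_i-r_{2j}\|\le Kl\rho_{2n}/\sqrt n\qquad(2j\le i<2j+2l).
$$
Since $W_j-W_{j+l}=\sum_{i=2j}^{2j+2l-1}\theta_ir_i$, there is a constant $K_0$ such that
$$
\rho_{4n}\le\rho_{2j}\le K_0\Big(\frac{M(n,l)}l+\frac{l\rho_{2n}}{\sqrt n}\Big).
$$
For $n\ge16K_0^2$, take $l=\lfloor\sqrt n/(4K_0)\rfloor$. With $e_n=\varepsilon_n/\sqrt n+1/n$, we get $\rho_{4n}\le\frac14\rho_{2n}+Ke_n$. As $e_n\le3e_{2n}$, induction along the powers of $2$ gives $\rho_{2n}\le Ke_n$. Monotonicity of $\rho_k$ proves the first bound.

That bound also gives $M(n,l)\le4l\rho_{2n}\le Kle_n$. Hence
$$
M(n,l)\le K\big(\varepsilon_n\min\{l/\sqrt n,1\}+l/n\big).
$$
Let $\tilde c_l=\frac1l\sum_{j=n}^{n+l-1}(c_{2j}-c_*)$. By (3.6),
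$$
\sum_{j\ge n}\|c_{2j+2l}-c_{2j}\|^2\le K\sum_{j\ge n}E_{j,j+l}\le KM(n,l)^2 .
$$
Therefore $\|\tilde c_{2l}-\tilde c_l\|\le KM(n,l)/\sqrt l$. Let $N$ be the power of $2$ in $[n,2n)$. By (3.5), $\|\tilde c_N\|\le K/\sqrt n$. Summing over the powers of $2$ below $N$ gives
$$
\|c_{2n}-c_*\|\le\frac K{\sqrt n}+K\sum_{l=2^i<N}\Big(\varepsilon_n\min\Big\{\sqrt{\tfrac ln},\tfrac1{\sqrt l}\Big\}+\frac{\sqrt l}n\Big)\le K\Big(\frac{\varepsilon_n}{n^{1/4}}+\frac1{\sqrt n}\Big).
$$
Odd indices are covered by $\|c_{k+1}-c_k\|\le K\rho_k$. □

### 3.4. Proofs of the theorems

*Proof of Theorem 3.5.* (i) Use the first choice in (3.8). All differences of iterates are bounded, and $\|r_k\|+\|c_k-c_*\|\le K\sqrt{G_{k*}}$. Uniform monotonicity therefore gives
$$
\|u_k-\bar x\|+\|y_k-y_*\|\le K\omega(G_{k*}).
\tag{3.14}
$$
Let $\Gamma_i=G_{2i,*}+G_{2i+1,*}$, so that $\sum_i\Gamma_i\le K$. For $m\le n$, concavity of $\omega$ gives
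$$
\frac1n\sum_{s=n}^{3n}Y(s,m)\le\frac Kn\sum_{i=n}^{4n}\omega(\Gamma_i)\le K\omega(1/n).
$$
By Lemma 3.8 and monotonicity in $n$,
$$
M(n,l)\le K\big(\omega(1/n)+l/n\big)\qquad(n,l\in\mathbb N).
$$
Lemma 3.9 with $\varepsilon_n=\omega(1/n)$ proves the second and third bounds.

For the first bound, take $l=\lceil n\omega(1/n)\rceil$. Then $\omega(1/n)\le l/n\le2\omega(1/n)$, so $M(n,l)\le Kl/n$. By (3.3),
$$
\lambda\kappa\sum_{i=n}^{n+l-1}\Gamma_i\le\|W_n-\bar w\|^2-\|W_{n+l}-\bar w\|^2\le2D\,M(n,l)\le K\frac ln .
$$
Thus $\Gamma_i\le K/n$ for some $i\in[n,n+l)$. Nonexpansiveness of $J_A$ and (3.14) give
$$
\|u_{2n}-\bar x\|\le\|W_n-W_i\|+K\omega(\Gamma_i)\le K\omega(1/n).
$$
Finally, $\|u_{k+1}-u_k\|+\|u_k-v_k\|\le3\rho_k\le K\omega(1/k)$.

(ii) and (iii) The first bound in (ii) follows from (i) with $\omega(s)=(s/\mu)^{1/p}+\sqrt s$.

For the other two bounds, use the first choice in (3.8) in case (ii), and the second choice in case (iii). Let $q=\max\{p,3\}$. Uniform monotonicity, the relation $u-v=r=a+b+c$, and (3.6) give
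$$
\|y^\iota_i-y^\iota_j\|\le K\big(E_{ij}^{1/p}+E_{ij}^{1/2}\big)\le KE_{ij}^{1/q},
$$
because $E_{ij}\le4D^2$. Moreover,
$$
\sum_{s=n}^{3n}\mathcal E(s,m)\le V(n,m)\le m^2M(n,m)^2 .
$$
Jensen's inequality and (3.7) now give, for $m\ge l$,
$$
\frac1n\sum_{s=n}^{3n}Y(s,m)\le K\Big(\frac{M(n,m)^2}n\Big)^{1/q}\le K\Big(\frac{M(n,l)^2}n\Big)^{1/q}\Big(\frac ml\Big)^{2/3}.
$$
By Lemma 3.8 and Young's inequality,
$$
M(4n,l)\le\tfrac18M(n,l)+K\big(n^{-1/(q-2)}+l/n\big).
$$
The expression in parentheses decreases by at most a factor $4$ when $n$ is replaced by $4n$. Induction along the powers of $4$, starting from $M(1,l)\le2D$, and monotonicity in $n$ show that
$$
M(n,l)\le K\big(n^{-1/(q-2)}+l/n\big)\qquad(n,l\in\mathbb N).
$$
Lemma 3.9 with $\varepsilon_n=n^{-1/(q-2)}$ gives the exponents $\nu_1(p)$ and $\nu_2(p)$. □

*Proof of Theorem 3.6.* Let $\varepsilon=3Dk^{-1/(2d+2)}$. The ball with center $\bar w$ and radius $D$ can be covered by at most $k^{d/(2d+2)}$ balls of radius $\varepsilon$. At least $k/2$ indices $j\le k$ have the parity of $k$. Hence one of the balls contains $w_j$ for a set $\mathcal J$ of such indices with
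$$
|\mathcal J|\ge\tfrac12k^{\frac12+\frac1{2d+2}}.
$$
Let $j_0=\min\mathcal J$. By (3.5), there is $j\in\mathcal J$ such that $i=k+j-j_0$ satisfies $G_{i*}\le K/|\mathcal J|$. By (3.3), $\|w_i-w_k\|\le\|w_j-w_{j_0}\|\le2\varepsilon$. Then (3.2) gives $\kappa G_{ik}\le8\rho_k\varepsilon$. Thus
$$
G_{ik}+G_{i*}\le Kk^{-\frac12-\frac1{2d+2}}.
$$
All three assertions follow by the triangle inequality. For example, $\|u_k-\bar x\|/2$ is at most the larger of $\|u_k-u_i\|$ and $\|u_i-\bar x\|$, and $\phi$ is nondecreasing. □

## 4. Primal-dual splitting and convex minimization

### 4.1. A primal-dual algorithm

**Problem 4.1.** Let $A$ and $C$ be as in Problem 3.1. Let $B$ be maximally monotone on a real Hilbert space $\mathcal G$, and let $L\colon\mathcal H\to\mathcal G$ be bounded and linear. Find $x$ such that
$$
0\in A(x)+L^*B(Lx)+C(x).
$$

**Algorithm 4.2.** Let $\tau>0$ satisfy $\gamma\tau\|L\|^2\le1$. Obtain $(\bar s_k,\bar y_k)$ from $(s_k,y_k)$ by the rule that produces $w_k$ from $z_k$ in Algorithm 3.2, and compute
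$$
\begin{cases}
x_k=J_{\gamma A}(\bar s_k),\\
\hat y_k=J_{\tau B^{-1}}\big(\bar y_k+\tau L(2x_k-\bar s_k-\gamma C(x_k)-\gamma L^*\bar y_k)\big),\\
s_{k+1}=\bar s_k+\lambda\big(x_k-\bar s_k-\gamma C(x_k)-\gamma L^*\hat y_k\big),\\
y_{k+1}=\bar y_k+\lambda(\hat y_k-\bar y_k).
\end{cases}
$$
For $\alpha=0$ and $\lambda=1$, this is Yan's algorithm [17]. If also $C=0$, it is the algorithm of Chambolle and Pock [7].

**Corollary 4.3.** *Suppose that Problem 4.1 has a solution $\bar x$ and that $\gamma,\lambda,\alpha$ are as in Assumption 3.3. Let $A+C$ and $B$ be angle-bounded, and let $A+C$ be uniformly monotone with modulus $\phi$. Then $\|x_k-\bar x\|=O(\omega(1/k))$ for every gauge $\omega$ for $\phi$.*

*Proof.* We use the lifting of O'Connor and Vandenberghe [16]. Let $Q=((\gamma\tau)^{-1}I-LL^*)^{1/2}$. On $\mathcal H\times\mathcal G$, define
$$
\mathbf L(x,y)=Lx+Qy,\quad\mathbf A=A\times N_{\{0\}},\quad\mathbf B=\mathbf L^*B\mathbf L,\quad\mathbf C(x,y)=(C(x),0).
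$$
Since $\gamma\tau\mathbf L\mathbf L^*=I$, direct substitution shows that
$$
J_{\gamma\mathbf B}=I-\gamma\mathbf L^*J_{\tau B^{-1}}(\tau\mathbf L\,\cdot).
$$
In particular, $\mathbf B$ is maximally monotone. With $z_k=(s_k,-\gamma Qy_k)$, Algorithm 4.2 produces the iterates of Algorithm 3.2 for $(\mathbf A,\mathbf B,\mathbf C)$, and $u_k=(x_k,0)$.

The point $(\bar x,0)$ is a zero of the lifted problem. The operators $\mathbf A+\mathbf C$ and $\mathbf B$ are angle-bounded, and $\mathbf A+\mathbf C$ has modulus $\phi$. Apply Theorem 3.5(i). □

### 4.2. Convex minimization

Let $f,g$ be proper, lower semicontinuous and convex. Let $h$ be convex with a $\beta^{-1}$-Lipschitz gradient. Apply Algorithm 3.2 with $(A,B,C)=(\partial f,\partial g,\nabla h)$, and write $m_*=\min(f+g+h)$.

**Corollary 4.4.** *Suppose that Assumption 3.3 holds.*

(i) *If one of $\partial f,\partial g,\nabla h$ is uniformly monotone with modulus $\mu t^p$, $p\ge2$, then*
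$$
\|u_k-\bar x\|^p=O(1/k),\qquad|f(u_k)+g(v_k)+h(u_k)-m_*|=O(k^{-\nu_1(p)}).
$$

(ii) *If $f$ is finite and has a Hölder continuous gradient with exponent $s\in(0,1]$, then*
$$
(f+g+h)(v_k)-m_*=O\big(k^{-\nu_1(1+1/s)}\big).
$$
*In particular, the rate is $O(1/k)$ for $s\ge1/3$, with no restriction on $\gamma$ in terms of the Hölder constant.*

*Proof.* The operators $A+C$ and $B$ are $1$-angle-bounded. With $\gamma=1$, the subgradient inequalities give
$$
-\langle b_*,r_k\rangle\le f(u_k)+g(v_k)+h(u_k)-m_*\le\langle r_k,u_k-\bar x-b_k\rangle .
$$
Both sides are $O(\rho_k)$. Part (i) follows from Theorem 3.5(ii).

In (ii), let $\ell$ be the Hölder constant and put $e=\nabla f(y)-\nabla f(x)$. Compare the descent inequality at $y$ with the subgradient inequality at $x$, along the ray from $y$ in direction $-e$. This gives
$$
f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\sup_{t\ge0}\Big(t\|e\|-\frac{\ell\,t^{1+s}}{1+s}\Big)=\frac{s\,\ell^{-1/s}}{1+s}\|e\|^{1+1/s}.
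$$
Hence $A^{-1}$ is uniformly monotone with a modulus of power $1+1/s$. Apply Theorem 3.5(iii), and use that $f+h$ is Lipschitz on bounded sets. □

## 5. Worst-case examples

**Theorem 5.1.** *Fix $\beta,\gamma,\lambda,\alpha$ as in Assumption 3.3, and fix $p\ge2$. There is $\delta>0$ such that, for every sufficiently large $k$, each of the following occurs for some instance of Problem 3.1:*

(a) *$B$ is a subdifferential and $\|u_k-\bar x\|^p\ge\delta/k$;*

(b) *$B$ is a subdifferential and $\|u_k-v_k\|\ge\delta k^{-\nu_1(p)}$;*

(c) *$B$ is a subdifferential and $\|C(u_k)-C(\bar x)\|^2\ge\delta k^{-\nu_2(p)}$;*

(d) *$C=0$, $\|u_k-\bar x\|^p\ge\delta/\sqrt k$ and $\|u_k-v_k\|\ge\delta/\sqrt k$.*

*In every instance, $A$ is a uniformly monotone subdifferential with modulus $2^{1-p}t^p/\gamma$, the operator $C$ is the gradient of a convex quadratic function, and $\|w_1-\bar w\|\le3$.*

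*Proof.* We again take $\gamma=1$. In all examples $\bar x=\bar w=0$ and $z_0=z_1=w_1$. Put
$$
t_j=\theta_j/2\in[\lambda/2,1),\qquad c_0=\min\{1,\ 1/\beta,\ 2/\bar\theta-1\}.
$$
For $0<R\le1$, define
$$
\mu=R^{p-2},\qquad\varrho=\frac{1-\mu}{1+\mu},\qquad\Psi_R(x)=\varphi_xx,\quad\text{where }\varphi_x=\max\{R,\|x\|\}^{p-2}.
$$
The map $\Psi_R$ is the gradient of a convex function and equals $\mu I$ on the ball of radius $R$. It has the required modulus, because
$$
\langle\Psi_Rx-\Psi_Ry,x-y\rangle=\frac{\varphi_x+\varphi_y}2\|x-y\|^2+\frac{\varphi_x-\varphi_y}2(\|x\|^2-\|y\|^2)\ge2^{1-p}\|x-y\|^p .
$$

*Example 1: slow motion in the plane.* Let $\mathcal H=\mathbb R^2$, $e=(1,0)$, $A=N_{\mathbb Re}+\Psi_R$ and $C=cI$. We use two choices of parameters:
$$
c=0,\ \ R=\varepsilon=(8k)^{-1/p};\qquad\text{or}\qquad c=c_0,\ \ R=1,\ \ \varepsilon=(8k(1+c_0))^{-1/2}.
$$
In both cases $(\mu+c)\varepsilon^2=1/(8k)$. Let $w_1$ be a unit vector with first coordinate $(1+\mu)\varepsilon$. Then $u_1=\varepsilon e$. Put $x=2u_1-w_1-cu_1$ and
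$$
\chi(\nu)=\|\nu w_1+cu_1\|^2-\|x\|^2 .
$$
We have $\chi(1)=4(\mu+c)\varepsilon^2=1/(2k)$. For $\nu\in[0,1]$, the difference $\chi(1)-\chi(\nu)$ lies between $1-\nu$ and $4(1-\nu)$. Hence $\chi(\nu)=0$ for some $\nu$ with $1/(8k)\le1-\nu\le1/(2k)$.

Choose a line $V$ through $0$ whose reflection maps $x$ to $\nu w_1+cu_1$, and put $B=N_V$. Then $r_1=(1-\nu)w_1/2$. All the maps involved are homogeneous along the segment $[0,w_1]$, so
$$
w_k=\prod_{j<k}\big(1-t_j(1-\nu)\big)\,w_1 .
$$
The product is at least $1/2$. Thus $\|u_k\|\ge\varepsilon/2$ and $\rho_k\ge1/(32k)$. The first choice proves (a), and (b) for $p\le4$. The second choice proves (c) for $p\le6$.

The other two examples use a shift operator and sums of Bernoulli variables, a device familiar from the study of averaged iterations [2]. Let $X_j$ be a sum of $j$ independent Bernoulli variables with means $t_1,\dots,t_j$. Put
$$
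\mathcal J=\{i\ge1:|i-1-\mathbb EX_k|\le3\sqrt k\},\qquad\pi=k^{-1/4}\mathbf 1_{\mathcal J}.
$$
Then $\|\pi\|\le3$. Chebyshev's inequality gives
$$
\mathbb E\,\pi(1+X_j)\ge\tfrac34k^{-1/4}\qquad(k-2\sqrt k\le j\le k).
\tag{5.1}
$$

*Example 2: a weakly damped wave.* Let $p>2$, $\mathcal H=\ell^2(\mathbb Z)$ and $R=k^{-1/(p-2)}$, so that $\mu=1/k$. Define the reflections $(S_1w)(i)=w(-i)$ and $(S_2w)(i)=w(-1-i)$. Put
$$
A=\tfrac12(\mu^{-1}-\mu)(I-S_1)+\Psi_R,\qquad B=N_{\operatorname{Fix}S_2},\qquad C(x)=c_0x(0)e_0,\qquad w_1=R\pi/3 .
$$
By (3.5), $\|w_j\|\le R$ for all $j$. On this ball $2J_A-I=\varrho S_1$, and $2J_B-I=S_2$. Therefore
$$
\begin{aligned}
w_{j+1}(i)&=(1-t_j)w_j(i)+t_j\varrho\,w_j(i+1)\qquad(i\ge1),\\
w_{j+1}(0)&=\Big(1-t_j-\frac{t_jc_0}{1+\mu}\Big)w_j(0)+t_j\varrho\,w_j(1).
\end{aligned}
$$
All the coefficients are nonnegative. Since $\varrho^{k-1}\ge\exp(-2)$, (5.1) gives
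$$
w_k(0)\ge t_{k-1}\varrho^{k-1}\,\mathbb E\,w_1(1+X_{k-2})\ge\delta Rk^{-1/4}.
$$
As $u_k(0)=w_k(0)/(1+\mu)$, we obtain $\|C(u_k)\|^2\ge\delta R^2/\sqrt k$ after decreasing $\delta$. By (3.2),
$$
\rho_k\ge\frac{\kappa\beta}{2R}\|C(u_k)\|^2 .
$$
This proves (b) for $p>4$ and (c) for $p>6$.

*Example 3: a wave absorbed at one coordinate.* Let $\mathcal H=\ell^2(\{0,1,\dots\})$ and $R=k^{-1/(2p)}$. Then $\mu\ge k^{-1/2}$ and $k^{-1/4}=R\sqrt\mu$. Put $\varsigma=\sqrt{1-\varrho^2}\in[\sqrt\mu,2\sqrt\mu]$. The linear map
$$
Sx=\big(\varrho x(0)-\varsigma x(1),\,-x(2),\,-x(3),\dots\big)
$$
is nonexpansive. By Minty's theorem, $S=2J_B-I$ for a maximally monotone $B$. Let $A=N_{\mathbb Re_0}+\Psi_R$, $C=0$ and $w_1=\pi$. Write $\xi_j=\varsigma w_j(0)$.

As long as $|w_j(0)|\le R$, we have $u_j=w_j(0)e_0/(1+\mu)$ and
$$
\begin{aligned}
w_{j+1}(i)&=(1-t_j)w_j(i)+t_jw_j(i+1)\qquad(i\ge1),\\
\xi_{j+1}&=(1-t_j\varsigma^2)\xi_j+t_j\varsigma^2w_j(1).
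\end{aligned}
$$
By induction, $\xi_j$ and all $w_j(i)$ with $i\ge1$ lie in $[0,k^{-1/4}]$. Hence $|w_j(0)|\le R$ always holds.

By (5.1), $w_j(1)\ge\frac34k^{-1/4}$ during the $\lceil\sqrt k\rceil$ steps before $k$. Since $t_j\varsigma^2\ge\lambda/(2\sqrt k)$,
$$
\xi_k\ge\tfrac34\big(1-\exp(-\lambda/2)\big)k^{-1/4}.
$$
Thus $\|u_k\|\ge\xi_k/(2\varsigma)\ge\delta R$. Finally, (3.2) gives $\rho_k\ge\kappa2^{1-p}\|u_k\|^p/6$. This proves (d). □

**Remark 5.2.** For $p=2$, the operators in Example 3 are linear and do not depend on $k$. The map $w_1\mapsto u_k$ has norm at least a constant times $k^{-1/4}$. Let $\varepsilon_k>0$ tend to $0$. The uniform boundedness principle gives a single starting point for which
$$
\limsup_{k\to\infty}\frac{\sqrt k\,\|u_k-\bar x\|^2}{\varepsilon_k}=\infty .
$$
So $o(1/\sqrt k)$ cannot be improved for general $B$, even when $A$ is the subdifferential of a strongly convex function.

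## 6. Conclusions

We have made the strong convergence statements of [14, Theorem 3.5] quantitative on their whole parameter range. When $A+C$ and $B$ are angle-bounded and one of them is uniformly monotone, we obtain a last-iterate rate for every modulus. For power moduli, the exponents for the error, the residual and the values of $C$ are optimal for this algorithm. Without angle-boundedness, the known error estimate is sharp in infinite dimension but improves in every finite dimension. We have not optimized the constants, and we do not know the best exponent in Theorem 3.6.
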